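\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\Pc{{\cal P}}\def\Rc{{\cal R}}\def\Bc{{\cal B}}\def\Cc{{\cal C}}
\def\Lc{{\cal L}}\def\Kc{{\cal K}}\def\Xc{{\cal X}}
\def\E{\mathbb{E}}\def\eps{\varepsilon}
\def\Search{\mathrm{Search}}\def\Sub{\mathrm{Sub}}\def\val{\mathrm{val}}

\begin{document}
\title{\huge Loop-Free Adaptive Routing in Directed Networks:\\
Optimal Regret Exponents in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive shortest-path routing in a directed network that may
contain cycles. Every packet must follow a simple path, and only the
end-to-end cost of that path is observed. The standard efficient policies
start from a basis of the path set, which is NP-hard to find in this
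setting. We show that the optimal growth of regret with time can be
attained without one. For a network with $n$ vertices and a horizon $T$,
our policies use $n^{O(\log nT)}$ computation per slot. Under i.i.d.\ link
states with finite variance, one policy has worst-case regret
$\mathrm{poly}(n)\sqrt T\log T$ and gap-dependent regret logarithmic in
$T$. The policy extends to heavier tails. When the link states are chosen
by an adaptive adversary, we obtain regret $\mathrm{poly}(n)T^{1/2+\delta}$
for every fixed $\delta>0$, and also $\sqrt T(n\log T)^{O(\log\log T)}$.
Both results rest on a shortest-path search that needs the cost of a path
only to within a small fraction of its distance from optimality.
\end{abstract}

\section{Introduction}

A source sends one packet per slot to a destination across a directed
network with unknown nonnegative link costs. It selects a simple path for
each packet and then learns the total cost of that path, and nothing else.
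Its goal is to do almost as well as the best fixed path. This model was
studied by Liu and Zhao~\cite{LZ}, who showed that the regret need not grow
with the number of paths. We ask whether the optimal regret in time can be
reached on every network without exponential computation.

\subsection{Online Learning without a Basis of the Path Set}

The policy of~\cite{LZ} samples a barycentric spanner~\cite{AK}, a
well-conditioned basis of the path set, and interpolates the costs of the
other paths. A spanner is easy to construct in an acyclic network. In a
general directed network, finding any set of simple paths that spans the
others is NP-hard (Section~\ref{sec:problem}). A subexponential policy must
therefore be expected to compete with paths whose costs it cannot estimate,
and whose existence it cannot decide.

We first give a quasi-polynomial search that finds a nearly shortest path
by querying the costs of simple source--destination paths
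(Theorem~\ref{thm:search}). Its key property is tolerance of
\emph{relative} errors. A path that is $\Delta$ worse than optimal need
only be known to within about $\Delta/n^2$. Bad paths can thus be sampled
rarely. Sampling all paths to the same accuracy would lead to regret of
order $T^{2/3}$.

For i.i.d.\ link states, we combine the search with optimism
(Theorem~\ref{thm:iid}). With $m$ links and bounded variance, the regret is
$O(n^2m^{3/2}\sqrt T\log nT)$ in the worst case, and it is logarithmic in
$T$ on every fixed instance. If only a $q$-th moment is bounded, $1<q<2$,
then $\sqrt T$ becomes $T^{1/q}$ and the logarithmic bound remains.

Our main result removes all stochastic assumptions
(Theorem~\ref{thm:adv}). Against an adaptive adversary, and for any integer
$1\le S\le\log_2T$, we achieve regret
\[
(n\log T)^{O(S)}\;T^{1/2+2^{-S-1}}.
\]
Here there is a second obstacle. When a new path is discovered, its past
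costs can no longer be measured. Restarting at each discovery does not
solve this, because the adversary can keep changing which paths need
accurate measurement. We use a hierarchy of memories in which older costs
are retained with smaller weights. The hierarchy bounds the number of
restarts and keeps the input to the search accurate.

The exponents $1/2$ and $1/q$, and the logarithmic order, are optimal
already for two disjoint routes~\cite{LR,ACFS,BCL}. We do not obtain
polynomial running time, and we have not optimized the powers of $n$.

\subsection{Applications}

In cognitive radio and ad hoc networks, neighboring nodes can usually
transmit in both directions, with different delays. Such networks contain
many directed cycles. Fixing an acyclic subnetwork before the delays are
known may exclude the best route, and forwarding rules commonly forbid a
packet to revisit a node. Our policies need neither an acyclic subnetwork
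nor looping probes. The adversarial result also covers bounded delays
caused by nonstationary primary traffic or by jamming.

\subsection{Related Work}

When all link costs are revealed, online routing reduces to shortest-path
computations~\cite{KV}. With end-to-end feedback, regret of order $T^{2/3}$
was obtained in~\cite{AK,GLLO}. Regret of order $\sqrt T$ is achievable
for any finite action set~\cite{DHK07,DHK08}, but on the simple paths of a
general directed graph these methods take exponential time. Efficient
$\sqrt T$ policies are known for acyclic networks~\cite{AHR,HK}, with
near-optimal high-probability bounds due to Maiti et al.~\cite{Maiti}.
They extend to general graphs if packets may follow walks. Erasing the
loops of those walks does not give a loop-free policy, since it changes the
feedback. Stochastic routing under several feedback models is treated
in~\cite{Talebi}. The reductions in~\cite{KKL,Garber} need only a
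restricted optimization oracle, but they assume that a spanner is given,
and their regret is of order $T^{2/3}$. We know of no earlier
subexponential policy with regret $\mathrm{poly}(n)T^{\gamma}$,
$\gamma<2/3$, on the simple paths of every directed graph.

Several of our tools are borrowed. Lemma~\ref{lem:cover} is a form of the
determinant argument of~\cite{AK}, and one use of it resembles the eluder
argument of~\cite{RVR}. Optimism over a spanner appears in~\cite{DHK08},
and robust means in~\cite{BCL}. Small dominating sets in tournaments are
classical~\cite{MV}. Shortcutting arguments were used to bypass the
hardness of disjoint paths in~\cite{CWZ}, for a different problem with
known weights. Restarts combined with shrinking exploration appear in
bandit convex optimization~\cite{HL,BLE}, and doubly exponential scales in
batched bandits~\cite{PRCS}. Our exploitation rule uses the conic reduction
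of~\cite{ABH}.

\section{Problem Statement}\label{sec:problem}

Let $G$ be a directed graph with $n$ vertices and $m\le n^2$ links, a
source $s$, and a destination $r\ne s$ reachable from $s$. Links entering
$s$ or leaving $r$ are deleted. A \emph{path} never repeats a vertex, while
a \emph{walk} may. Let $\Pc$ be the set of $s$--$r$ paths. We write $|Q|$
for the number of links of $Q$, $Q[u,v]$ for a segment, and $QQ'$ for
concatenation. A path is identified with its incidence vector in
$\mathbb{R}^m$. For $y\in\mathbb{R}^m$, let $\val(y)$ be the sum of its
entries on the links leaving $s$. Since $\val=1$ on $\Pc$, we regard
affine functions on $\Pc$ as linear functions on $\mathbb{R}^m$.

In slot $t$, link $e$ has cost $W_e(t)\ge0$, and path $Q$ has cost
$C_t(Q)=\sum_{e\in Q}W_e(t)$. A policy knows $G$ and the horizon $T\ge4$.
It selects $p_t\in\Pc$ and observes $C_t(p_t)$.

In Section~\ref{sec:iid}, the vectors $W(t)$ are i.i.d.\ over time, with
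arbitrary dependence among links. Let $w(Q)=\E C_t(Q)$,
$w^*=\min_{\Pc}w$, and $\Delta(Q)=w(Q)-w^*$. Costs are scaled so that, for
a known $q\in(1,2]$,
\begin{equation}\label{eq:moment}
w(Q)\le1,\qquad \E|C_t(Q)-w(Q)|^q\le1\qquad\text{for all }Q\in\Pc.
\end{equation}
Light-tailed costs fall under $q=2$. The regret is
$\Rc(T)=\E\sum_{t\le T}\Delta(p_t)$. The adversarial model is stated in
Section~\ref{sec:adv}. In running times, arithmetic on observed costs has
unit cost, and linear or convex quadratic programs of polynomial size count
as polynomial time.

A link $(u,v)$ lies on a path of $\Pc$ exactly when there are
vertex-disjoint paths from $s$ to $u$ and from $v$ to $r$. Deciding this is
NP-complete~\cite{FHW}. Any spanning subset of $\Pc$ uses exactly these
links, so finding one is NP-hard.

\section{Loop-Free Shortest-Path Routing Algorithm}

We first develop the search, which is deterministic. We then use it to
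route under i.i.d.\ link states.

\subsection{Shortest-Path Search with Relative Errors}

In this subsection, $w$ is any unknown vector of nonnegative link weights.
Let $F$ equal $w$ plus an unknown constant on $\Pc$, and let
$\Delta=F-\min_\Pc F$. A query $Q\in\Pc$ is answered by two numbers
$f^-(Q)$ and $f^+(Q)$. Throughout the paper, $\eta=1/(128n^2)$.

\begin{definition}
An answer is \emph{accurate} if $f^-(Q)\le F(Q)\le f^+(Q)$ and
$f^+(Q)-f^-(Q)\le\eta\Delta(Q)$.
\end{definition}

The search grows prefixes as in the Bellman--Ford algorithm. The difficulty
is that two prefixes ending at the same vertex may have no common simple
completion, so their weights cannot be compared directly. We compare them
through splices. If $R$ ends where $Y$ starts, let $z$ be the first vertex
of $R$ that lies on $Y$. The \emph{splice} $R\circ Y$ follows $R$ to $z$
and then follows $Y$. It is a path, and
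\begin{equation}\label{eq:splice}
w(R\circ Y)\le w(R)+w(Y).
\end{equation}

\begin{definition}
A \emph{task} $(A,B,H,h)$ consists of an $s$--$u$ path $A$, an $x$--$r$
path $B$, a subgraph $H$ containing $u$ and $x$, and an integer
$0\le h<n$, such that $AQB\in\Pc$ for every $u$--$x$ path $Q$ in $H$. Such
a $Q$ is \emph{feasible} if $|Q|\le h$.
\end{definition}

Within a task, $f^\pm(Q)$ and $\Delta(Q)$ denote the values at $AQB$. The
procedure $\Search_0$ returns a feasible path found by breadth-first
search, and fails if there is none. Fig.~\ref{fig:search} defines
$\Search_{k+1}$ from $\Search_k$, using the following notation. For a
prefix $R$, a suffix $Z$, and a vertex set $V'$ (empty if omitted),
$\Sub(R,Z,\ell,V')$ is the output of $\Search_k$ on $(AR,ZB,H',\ell)$.
Here $H'$ is obtained from $H$ by deleting the vertices of $R$, $Z$ and
$V'$, except for the last vertex of $R$ and the first vertex of $Z$. Failed
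calls are ignored.

\begin{figure}[htbp]
\centering\fbox{\parbox{6in}{
\centerline{\underline{\bf Procedure $\Search_{k+1}(A,B,H,h)$}}
\begin{itemize}
\item Run $\Search_0$. If it fails or $u=x$, return its answer. Otherwise
let the \emph{pool} consist of the initial segments of its output, and let
the \emph{reserve} be empty. To \emph{release} the reserve is to add its
paths and all their initial segments to the pool.
\item For stage $i=0,\dots,h-1$: if $i>h/2$, release the reserve. For each
$v\ne x$, form the list $\Lc_v$ of pool paths that end at $v$ and have at
most $i$ links. Then process each list as follows.
\begin{enumerate}
\item For each ordered pair $(R,R')$ of distinct paths in $\Lc_v$:
\begin{enumerate}
\item The \emph{tails} are the one-vertex path $x$ and, for each vertex $y$
of $R'$, those final segments of $\Sub(R'[u,y],x,h,R\cup R')$ that contain
no vertex of $R$ other than $v$.
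\item The \emph{tests} are the paths $Y=MZ$, where $Z$ is a tail,
$0\le\ell\le h$, and $M=\Sub(R,Z,\ell)$.
\item Set $\alpha(R,R')=\min_Y\{f^+(RY)-f^-(R'\circ Y)\}$, or $+\infty$ if
there is no test. If $i<h/2$, put every $R'\circ Y$ in the reserve.
\end{enumerate}
\item Say that $R'$ \emph{beats} $R$ if $\alpha(R',R)\le\alpha(R,R')$.
Until the list is empty, select a member that beats at least half of the
other remaining members, and remove it and those it beats from the list.
Let $\Kc_v$ be the set of selected paths.
\item Add to the pool every path in $H$ that extends a member of $\Kc_v$ by
one link.
\end{enumerate}
\item Release the reserve. Query all feasible pool paths, and return one
with the least $f^+$.
\end{itemize}}}
\caption{The recursive search.}\label{fig:search}
\end{figure}

\begin{theorem}\label{thm:search}
Let $0<\eps\le1$ and $k=\lceil\log_{4/3}(n^2/\eps)\rceil$. Whatever the
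answers, $\Search_k(s,r,G,n-1)$ takes time $n^{O(\log(n/\eps))}$ and
returns a path $Q\in\Pc$ that it has queried. If $\Delta\le1$ on $\Pc$ and
all answers received are accurate, then $\Delta(Q)\le\eps$.
\end{theorem}
\begin{IEEEproof}
\emph{Running time.} Of any two members of a list, at least one beats the
other. The selection in step 2 is therefore possible, and it halves the
list. A list has at most $n^n$ members, so $|\Kc_v|=O(n\log n)$, and step 3
adds $O(n^5)$ paths in total. The reserve is filled only before its first
release, so it too has polynomial size. Hence $\Search_{k+1}$ does
$n^{O(1)}$ work and makes $n^{O(1)}$ calls to $\Search_k$. It returns a
feasible path whenever one exists.

\emph{The induction.} Put $\eps_k=(3/4)^k$. We prove the following claim
for every call. It gives the theorem when $P$ is a shortest path.
\begin{quote}
If $P$ is feasible and $\Delta(P)\le7\eps_kn^2$, then the output $Q$ of
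$\Search_k$ satisfies $w(Q)\le w(P)+\eps_kh^2$.
\end{quote}
The claim is trivial when $u=x$, and for $k=0$ it follows from
$\Delta\le1$. Assume it for $k$, and write $e=\eps_k$. Consider a call of
$\Search_{k+1}$ with $u\ne x$ and a feasible $P$ with
$\Delta(P)\le\frac{21}{4}en^2$.

Let $\Xc_i$ be the pool when the lists of stage $i$ are formed, and let
$\Xc_h$ be the final pool. These sets increase with $i$ and are closed
under taking initial segments. A \emph{witness at stage $i$} is a pair
$(R,U)$ such that $RU$ is a $u$--$x$ walk in $H$ and
\begin{equation}\label{eq:witness}
R\in\Xc_i,\qquad |R|\le i,\qquad |U|\le h-i,\qquad
w(RU)\le w(P)+\tfrac58ehi .
\end{equation}
Erasing the loops of $U$ and then splicing preserves these conditions. We
may thus assume that $RU$ is a path, and then $\Delta(RU)\le6en^2$.

The pair $(u,P)$ is a witness at stage $0$. A witness at stage $h$ gives a
feasible pool path $R$, and the output then has weight at most
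\[
w(R)+\eta\Delta(R)\le w(P)+\tfrac58eh^2+\tfrac18e\le w(P)+\eps_{k+1}h^2 .
\]
It remains to show that a witness $(R,U)$ at a stage $i<h$ gives one at a
later stage. Let $R$ end at $v$. If $v=x$, it is already a witness at stage
$h$, so let $v\ne x$.

\emph{Two ways to advance one stage.} Let $R'\in\Kc_v$. Each of the
following gives a witness at stage $i+1$.
\begin{enumerate}
\item[(A)] A $v$--$x$ walk $U'$ with $|U'|\le h-i$ and
$w(R'U')\le w(RU)+e/8$.
\item[(B)] A $v$--$x$ walk $MU'$, where $M$ is a path, with $|MU'|\le h-i$
and $w(R'\circ M)+w(U')\le w(RU)$.
\end{enumerate}
For (A), move the first link of $U'$ to $R'$. If the head of that link is
already on $R'$, use the initial segment of $R'$ ending there instead. For
(B), split the walk $(R'\circ M)U'$ at the splice vertex $z$. If $z\ne v$,
the part after $z$ has at most $h-i-1$ links. If $z=v$, apply (A).

If $R\in\Kc_v$, we are done by (A). Otherwise fix $R'\in\Kc_v$ that beats
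$R$, and put $a=w(R')-w(R)$.

\emph{What a test shows.} Accuracy and \eqref{eq:splice} give
$a\le\alpha(R',R)$. Hence every test $Y$ of $(R,R')$ satisfies
\[
a\le\alpha(R,R')\le(1+\eta)\Delta(RY)-(1-\eta)\Delta(R'\circ Y).
\]
If $\Delta(RY)\le8en^2$, then $2\eta\Delta(RY)\le e/8$. For such a test and
any $\lambda\ge0$, it follows that
\begin{equation}\label{eq:dich}
a\le\lambda+e/8\qquad\text{or}\qquad w(R'\circ Y)\le w(RY)-\lambda .
\end{equation}

\emph{The first test.} By induction, $Y=\Sub(R,x,h-i)$ has
$w(Y)\le w(U)+eh^2$. Apply \eqref{eq:dich} with $\lambda=eh^2$. In the
second alternative, (B) applies with $M=Y$. We may therefore assume that
\begin{equation}\label{eq:a}
a\le eh^2+e/8\le en^2 .
\end{equation}

\emph{The second test.} Let $y$ be the last vertex of $U$ that lies on
$R'$. The path $U[y,x]$ meets $R\cup R'$ only at $y$, and \eqref{eq:a}
gives $\Delta(R'[u,y]U[y,x])\le7en^2$. By induction,
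$Z_0=\Sub(R'[u,y],x,h,R\cup R')$ satisfies $w(Z_0)\le w(U[y,x])+en^2$.

Let $y'$ be the last vertex of $Z_0$ that lies on $U[v,y]$. Put
$Z=Z_0[y',x]$ and $\ell=|U[v,y']|$. Then $Z$ is a tail, $RU[v,y']Z$ is a
path, and
\[
\Delta(RU[v,y']Z)\le\Delta(RU)+en^2\le7en^2 .
\]
By induction again, $M=\Sub(R,Z,\ell)$ satisfies
\begin{equation}\label{eq:M}
|M|\le\ell,\qquad w(M)\le w(U[v,y'])+e\ell^2 .
\end{equation}
The test $Y=MZ$ has $\Delta(RY)\le8en^2$. Since $Z$ meets $R'$ at most in
its first vertex, $R'\circ Y=(R'\circ M)Z$. Apply \eqref{eq:dich} with
$\lambda=eh\ell/2$.

Suppose first that $a\le eh\ell/2+e/8$. If $\ell=0$, apply (A) with $U'=U$.
If $\ell\ge1$, then $a\le\frac58eh\ell$ and $|U[y,x]|\le h-i-\ell$. So
$(R'[u,y],U[y,x])$ is a witness at stage $i+\ell$.

In the other alternative, \eqref{eq:M} gives
\[
w(R'\circ M)+w(U[y',x])\le w(RU)+e\ell(\ell-h/2).
\]
If $\ell\le h/2$, apply (B) with $U'=U[y',x]$. If $\ell>h/2$, then
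$i\le h-\ell<h/2$, so $R'\circ Y$ was put in the reserve. Its initial
segment $R'\circ M$ belongs to $\Xc_{i+\ell}$ and has at most $i+\ell$
links. Since $e\ell(\ell-h/2)\le eh\ell/2$, the pair
$(R'\circ M,U[y',x])$ is a witness at stage $i+\ell$.
\end{IEEEproof}

We call the procedure of Theorem~\ref{thm:search} the \emph{search with
tolerance $\eps$}. Accuracy requires exact answers on optimal paths, which
sampling cannot provide. We will only need it under the supposition that
some path is better than the answers suggest.

\subsection{Light-Tailed and Heavy-Tailed Cost Distributions}\label{sec:iid}

The search makes many queries, but few paths have to be measured. The
following notion replaces the barycentric spanner.

\begin{definition}
A vector is \emph{covered} by vectors $x_1,\dots,x_i$ if it equals
$\sum_ja_jx_j$ for some $a$ with $\|a\|_1\le2m$.
\end{definition}

\begin{lemma}\label{lem:cover}
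Let each of $x_1,x_2,\ldots\in\mathbb{R}^m$ be a nonzero $0/1$ vector times
a scalar in $[\gamma,\gamma\Lambda]$, where $\gamma>0$. Suppose that none
is covered by its predecessors. Then the rank of $(x_1,\dots,x_i)$ takes
each value for at most $1+m\log_2(m\Lambda)$ indices $i$. In particular,
the sequence has length at most $m(1+m\log_2(m\Lambda))$.
\end{lemma}
\begin{IEEEproof}
Rescale so that $\gamma=1$. If $(x_1,\dots,x_i)$ has rank $k$, let $V_i$ be
the largest absolute value of its $k\times k$ minors. By integrality and
Hadamard's inequality, $1\le V_i\le(m\Lambda)^m$. If $x_{i+1}$ does not
raise the rank, expand it in the $k$ columns that attain $V_i$. Some
coefficient exceeds $2$ in absolute value. Exchanging that column for
$x_{i+1}$ shows that $V_{i+1}>2V_i$.
\end{IEEEproof}

Let $p=q/(q-1)$. We use the following guarantee for the median-of-means
estimator~\cite{BCL}. There is a constant $c_q\ge1$ such that, for
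$0<\rho\le1$, a sample of $N(\rho)=\lceil c_q\rho^{-p}\ln T\rceil$ i.i.d.\
variables with central $q$-th moment at most $1$ gives their mean to within
$\rho$, with probability at least $1-T^{-2}$. The policy is given in
Fig.~\ref{fig:iid}.

\begin{figure}[htbp]
\centering\fbox{\parbox{6in}{
\centerline{\underline{\bf Loop-Free Routing under I.I.D.\ Link States}}
\begin{itemize}
\item Notation: A record $(b,\mu_b,\rho_b)$ consists of a vector, an
estimate and a radius. Initially there is a record $(b,0,1)$ for each unit
vector $b$. For $Q\in\Pc$, let
\[
\textstyle\rho(Q)=\min\{\sum_b|a_b|\rho_b:\ \sum_ba_bb=Q\},
\]
and let $\mu(Q)=\sum_ba_b\mu_b$ at a minimizer. Let $K=1+2/\eta$.
\item Repeat the following \emph{batch} until slot $T$.
\begin{enumerate}
\item Run the search with tolerance $1/T$ and answers $f^\pm=\mu\pm\rho$.
\item Among the queried paths, choose $Q$ with the least $\mu(Q)-K\rho(Q)$.
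\item Put $\rho'=\rho(Q)/(4m)$. Route on $Q$ for $N(\rho')$ slots, compute
the median-of-means estimate $\mu'$, and add the record $(Q,\mu',\rho')$.
\end{enumerate}
\end{itemize}}}
\caption{The policy for i.i.d.\ link states.}\label{fig:iid}
\end{figure}

\begin{theorem}\label{thm:iid}
Assume \eqref{eq:moment}. The policy in Fig.~\ref{fig:iid} uses
$n^{O(\log nT)}$ time per slot, and
\[
\Rc(T)=O\big(n^2m\,(m\log^2 nT)^{1/p}\,T^{1/q}\big).
\]
If $\Delta_{\min}$ is the least positive value of $\Delta$ on $\Pc$, which
the policy does not know, then also
\[
\Rc(T)=O\big(m\,(n^2m)^p\,\Delta_{\min}^{1-p}\,\log(n/\Delta_{\min})\,\log T\big).
\]
The implied constants depend only on $q$.
\end{theorem}
\begin{IEEEproof}
Assign mean zero to each link that lies on no path of $\Pc$. This changes
no path cost and puts all link means in $[0,1]$. With probability at least
$1-1/T$, every record then satisfies $|\mu_b-w(b)|\le\rho_b$, so
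$|\mu-w|\le\rho$ on $\Pc$ at all times. The complementary event adds at
most $1$ to the regret, and we exclude it.

In each batch, some queried path has $\mu-K\rho\le w^*+1/T$. Indeed,
suppose that $\mu-K\rho>w^*$ on all queried paths. Then
$\Delta>(K-1)\rho=2\rho/\eta$ on these paths, so all answers are accurate.
By Theorem~\ref{thm:search}, the output of the search has
$\mu-K\rho\le w\le w^*+1/T$. The chosen path therefore satisfies
\begin{equation}\label{eq:opt}
\Delta(Q)\le(K+1)\rho(Q)+1/T=K'\rho'+1/T,\qquad K'=4m(K+1)=O(n^2m).
\end{equation}

Fix $\rho_0\le1$. List the unit vectors, followed by the vectors $Q/\rho'$
of the batches with $\rho'\ge\rho_0$. None is covered by its predecessors,
since covering $Q/\rho'$ would give $\rho(Q)\le2m\rho'$. The rank is $m$
once the unit vectors are listed. By Lemma~\ref{lem:cover}, at most
$m\log_2(m/\rho_0)$ batches have $\rho'\ge\rho_0$.

A completed batch has $\rho'\ge1/T$, so there are at most $1+m\log_2(mT)$
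batches. A batch that occupies $N$ slots has
$\rho'\le(2c_q\ln T/N)^{1/p}$. By \eqref{eq:opt}, its regret is at most
$K'(2c_q\ln T)^{1/p}N^{1/q}+N/T$. H\"older's inequality gives the first
bound.

For the second bound, batches with $\Delta(Q)\le2/T$ contribute at most
$2$. Every other batch has $\Delta_{\min}\le\Delta(Q)\le2K'\rho'$. There
are at most $m\log_2(2mK'/\Delta_{\min})$ of these, and each has regret at
most $2K'\rho'N(\rho')=O(K'^p\Delta_{\min}^{1-p}\log T)$.
\end{IEEEproof}

\section{Generalization to Arbitrarily Varying Link States}\label{sec:adv}

We now let an adversary choose $W(t)\ge0$, subject to $C_t\le1$ on $\Pc$.
The choice may depend on the whole past, but not on the policy's random
draw in slot $t$. The regret is
\[
\Rc(T)=\E\Big[\sum_{t\le T}C_t(p_t)-\min_{P\in\Pc}\sum_{t\le T}C_t(P)\Big].
\]

In each slot the policy either routes on a \emph{probe} or \emph{exploits},
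by drawing a path from a distribution $\nu_t$. Let $X_t$ be the mean of
$C_t$ under $\nu_t$. For an interval $I$ of slots, define the excess cost
\[
\Gamma_I(Q)=\sum_{t\in I}\big(C_t(Q)-X_t\big).
\]

The policy has levels $0,\dots,S$, where $1\le S\le\log_2T$. Let $c$ be a
sufficiently large absolute constant, and put
\begin{gather*}
D=\lceil(n\log_2T)^c\rceil,\qquad\theta=D^{-1/3},\qquad
J=m(1+m\log_2(16mT)),\\
g_j=2D^{S+3}\,T^{1/2+2^{-j-2}},\qquad \kappa_j=DT/g_j^2\qquad(0\le j<S),\\
g_S=D^2\sqrt T,\qquad\kappa_S=1/D .
\end{gather*}
The scales $g_j$ decrease with $j$, and $DT/g_j^2\le\kappa_j\le1/D$. Our
choice of $c$ ensures that $D\ge(J+1)^2$, $D\ge8(S+1)J$, and
$\beta:=8m(S+1)\theta\le\eta/8$.

Level $j$ has a set $\Bc_j$ of probes and a starting time $\tau_j$, with
$\tau_0\le\dots\le\tau_S$. A probe is a path $b\in\Pc$ with a stored scale
$\sigma(b)\in[1/4,4T]$. Different probes may have the same path. In slot
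$t$, let $I_j=[\tau_j,\tau_{j+1}-1]$ for $j<S$, and let $I_S=[\tau_S,t]$.
Define the \emph{penalties}
\begin{equation}\label{eq:phi}
\phi_0=1,\qquad\phi_{j+1}=\phi_j+\Gamma_{I_j}/g_j\qquad(0\le j\le S).
\end{equation}
On $\Pc$, each penalty is a sum of nonnegative link weights plus a
constant, as the search requires. A path with a large penalty has done
badly in the past. It is probed less often, and more regret against it is
tolerated.

A \emph{restart at level $j$} after slot $t$ sets
$\tau_j=\dots=\tau_S=t+1$ and empties $\Bc_i$ for all $i>j$. A
\emph{$j$-epoch} is a maximal interval of slots with the same $\tau_j$.
Both $\Bc_j$ and $\phi_j$ are constant during a $j$-epoch.

For a coefficient vector $a$ indexed by $\Bc_S$, let
\[
y(a)=\sum_{b\in\Bc_S}a_b\,b/\sigma(b),\qquad
\Cc=\{a:\ \|a\|_2\le1,\ y(a)\ge0\}.
\]
If $a\in\Cc$, then $y(a)$ is a nonnegative $s$--$r$ flow. It decomposes
into cycles and paths of $\Pc$, and the path weights sum to $\val(y(a))$.

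The policy is given in Fig.~\ref{fig:adv}. It does not use the output of
the search. If the search finishes without meeting an uncovered path, this
fact certifies low regret against all paths, including undiscovered ones.

\begin{figure}[htbp]
\centering\fbox{\parbox{6in}{
\centerline{\underline{\bf Loop-Free Routing under Arbitrary Link States}}
\medskip
Initially all $\tau_j=1$ and all $\Bc_j$ are empty. In slot $t$:
\begin{enumerate}
\item If $t=\tau_S$, set $a_t=0$. Decompose $y(a_t)$, and let $\nu_t$ be
proportional to the path weights. If $\val(y(a_t))=0$, let $\nu_t$ be
concentrated on a fixed path.
\item Choose each probe $b\in\Bc_j$, $0\le j\le S$, with probability
$\kappa_j/\sigma(b)$. Exploit with the remaining probability $\omega_t$.
For each $b\in\Bc_j$, set
\[
\xi_t(b)=C_t(p_t)\Big(\frac{\mathbf 1\{b\text{ chosen}\}}{\kappa_j}
-\frac{\mathbf 1\{\text{exploit}\}}{\sigma(b)\,\omega_t}\Big).
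\]
Write $\Xi_I(b)=\sum_{t'\in I}\xi_{t'}(b)$.
\item Let $a_{t+1}$ be the Euclidean projection of $a_t-\xi_t/(D\sqrt T)$
onto $\Cc$, where $\xi_t$ is restricted to $\Bc_S$.
\item \emph{Overflow.} If $\Xi_{[\tau_j,t]}(b)>10m\,g_{j-1}$ for some
$j\ge1$ and $b\in\Bc_j$, take the least such $j$, empty $\Bc_j$, restart at
level $j$, and end the slot.
\item Otherwise run the search with tolerance $1/(8T)$. To answer a query
$Q$, set $\hat\phi_0=1$ and do the following for $j=0,\dots,S$.
\begin{enumerate}
\item If $\hat\phi_j\notin[1/4,4T]$, give up and use a fixed path until
slot $T$.
\item \emph{Discovery.} If $Q/\hat\phi_j$ is not covered by
$\{b/\sigma(b):b\in\Bc_j\}$, add $Q$ to $\Bc_j$ with scale $\hat\phi_j$,
restart at level $j$, abandon the search, and end the slot.
\item Otherwise take covering coefficients $a$, and set
$\hat\phi_{j+1}=\hat\phi_j\,\big(1+\sum_ba_b\,\Xi_{I_j}(b)/g_j\big)$.
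\end{enumerate}
Answer $f^\pm(Q)=(1\pm\eta/4)\,\hat\phi_{S+1}/T$.
\end{enumerate}}}
\caption{The policy for arbitrarily varying link states.}\label{fig:adv}
\end{figure}

\begin{theorem}\label{thm:adv}
For every directed network and every adaptive adversary, the policy in
Fig.~\ref{fig:adv} uses $n^{O(\log nT)}$ time per slot and has regret
\[
\Rc(T)\le(n\log_2T)^{O(S)}\;T^{1/2+2^{-S-1}},
\]
with absolute implied constants. In particular, for every fixed $\delta>0$,
a constant $S$ gives regret $\mathrm{poly}(n)\,T^{1/2+\delta}$. The choice
$S=\lceil\log_2\log_2T\rceil$ gives regret
$\sqrt T\,(n\log T)^{O(\log\log T)}$.
\end{theorem}
\begin{IEEEproof}
The running time follows from Theorem~\ref{thm:search}. By
Lemma~\ref{lem:cover}, $|\Bc_j|\le J$ at all times. The probing
probabilities therefore sum to at most $4(S+1)J/D\le1/2$, and
$\omega_t\ge1/2$. If $g_0>T$, then $T\le4D^{2S+6}\sqrt T$ and the bound is
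trivial. We assume $g_0\le T$. Inequalities between functions are meant on
all of $\Pc$.

\emph{Step 1: concentration.} Condition on the past and on $W(t)$. For
$b\in\Bc_j$, the variable $\xi_t(b)$ has mean $(C_t(b)-X_t)/\sigma(b)$. Its
absolute value is at most $1/\kappa_j$, and its second moment is at most
$4/\kappa_j+32\le8/\kappa_j$. Freedman's inequality~\cite{Freedman} states
that a martingale with increments bounded by $B$ and total conditional
variance at most $V$ deviates by $z$ with probability at most
$2\exp(-z^2/(2V+2Bz/3))$. For $B=2/\kappa_j$, $V=8T/\kappa_j$ and
$z=\theta g_j\le T$, this is at most $2\exp(-D^{1/3}/18)$.

On $\Bc_S$ we have $\|\xi_t\|_2\le\max(D,8\sqrt J)=D$. The conditional mean
of $\langle\xi_t,a_t\rangle$ is
\[
W(t)\cdot y(a_t)-\val(y(a_t))\,X_t\ge0,
\]
because the cycles of the decomposition have nonnegative cost. By Azuma's
inequality, the sum of $\langle\xi_t,a_t\rangle$ over an initial part of an
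$S$-epoch is below $-\theta g_S/2$ with probability at most
$\exp(-\theta^2D^2/32)$. Projected gradient descent~\cite{Z} from $0$ with
step $\gamma$ satisfies
$\sum\langle\xi_t,a_t-a\rangle\le\|a\|_2^2/(2\gamma)+\frac\gamma2\sum\|\xi_t\|_2^2$
for all $a\in\Cc$. Here this is at most $D\sqrt T\le\theta g_S/2$.

Take a union bound over starting slots, ending slots, levels and probe
indices, stopping each martingale when its epoch ends. For large $c$, with
probability at least $1-1/T$, the following hold in every slot $t$:
\begin{align}
|\Xi_{[\tau_j,t]}(b)-\Gamma_{[\tau_j,t]}(b)/\sigma(b)|&\le\theta g_j
&&(0\le j\le S,\ b\in\Bc_j),\label{eq:conc}\\
\langle\Xi_{[\tau_S,t]},a\rangle&\ge-\theta g_S&&(a\in\Cc).\label{eq:ogd}
\end{align}
We work on this event. Steps 2 and 3 prove, by induction on the slot, the
invariant
\begin{equation}\label{eq:inv}
\phi_{j+1}\ge(1-1/D)\,\phi_j\qquad(0\le j<S).
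\end{equation}
It holds in the first slot, where $\phi_0=\dots=\phi_S=1$. It implies that
$\phi_j\ge1/2$ and $\phi_i\le2\phi_j$ for $i\le j\le S$.

\emph{Step 2: a completed search controls every path.} Consider a slot $t$
in which \eqref{eq:inv} holds, and a query $Q$. By linearity and
\eqref{eq:conc}, step 5(c) at level $j$ adds at most $2m\theta\hat\phi_j$
to the estimation error. By induction on $j$, the estimates that are
computed satisfy
\begin{equation}\label{eq:est}
|\hat\phi_j-\phi_j(Q)|\le2m\theta\sum_{i<j}\hat\phi_i
\le\beta\,\phi_{\min(j,S)}(Q)\qquad(j\le S+1).
\end{equation}
For $j\le S$, the estimate is thus within a factor $2$ of
$\phi_j(Q)\in[1/2,1+T]$, and the policy does not give up.

Suppose that no restart follows slot $t$, so the search finishes. For each
queried $Q$, the covering coefficients at level $S$ satisfy $a/(2m)\in\Cc$.
By \eqref{eq:ogd} and \eqref{eq:est},
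\[
\hat\phi_{S+1}\ge(1-2m\theta)\hat\phi_S\ge\tfrac34\phi_S(Q),
\qquad \phi_{S+1}(Q)\ge\tfrac12\phi_S(Q)\ge\tfrac14 .
\]
Put $F=\phi_{S+1}/T$. Its values on $\Pc$ differ by at most $1$, since the
intervals $I_j$ are disjoint and $g_j\ge1$. By \eqref{eq:est} and
$\beta\le\eta/8$, each answer contains $F(Q)$ and has length at most
$\eta F(Q)$.

If $\min_\Pc F<0$, then every queried path has
$F(Q)-\min_\Pc F>F(Q)\ge1/(4T)$. All answers would be accurate, and yet no
queried path would be within $1/(8T)$ of optimal. This contradicts
Theorem~\ref{thm:search}. Hence $F\ge0$, that is,
$\Gamma_{[\tau_S,t]}\ge-g_S\phi_S$.

The last slot of an $S$-epoch changes $\Gamma$ by at most
$1\le g_S\phi_S$. So, as long as \eqref{eq:inv} has held, in every slot $t$
\begin{equation}\label{eq:base}
\Gamma_{[\tau_S,t]}\ge-2g_S\,\phi_S .
\end{equation}

\emph{Step 3: there are few restarts.} Suppose that \eqref{eq:inv} holds up
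to some slot, and consider the run up to the end of that slot. Put
$d_j=2D^{S-j}g_S$. We show by downward induction on $j$ that, in each of
these slots $t$,
\begin{equation}\label{eq:level}
\Gamma_{[\tau_j,t]}\ge-d_j\,\phi_j ,
\end{equation}
and that, for $j<S$, a $j$-epoch contains at most $D$ epochs of level
$j+1$. The case $j=S$ is \eqref{eq:base}.

Fix a $j$-epoch with $j<S$. Let $\psi_i$ be the penalty $\phi_{j+1}$ after
the $i$-th restart at level $j+1$ in this epoch, with $\psi_0=\phi_j$. By
\eqref{eq:phi} and by \eqref{eq:level} for $j+1$,
\begin{equation}\label{eq:mono}
\psi_{i+1}\ge(1-d_{j+1}/g_j)\,\psi_i,\qquad d_{j+1}/g_j\le D^{-2}.
\end{equation}
In particular, $\psi_{i'}\ge\psi_i/2>0$ for $i\le i'\le D$.

Consider the overflows among the first $D$ of these restarts, and choose a
probe causing each one. Let restart $i$ be an overflow caused by $b$. By
\eqref{eq:conc} and the overflow test,
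\[
\psi_i\big(b/\sigma(b)\big)>9m .
\]
A probe $b'$ causing a later overflow was discovered after restart $i$,
which emptied $\Bc_{j+1}$. By \eqref{eq:est}, its scale satisfies
$\sigma(b')\ge\psi_{i'}(b')/2\ge\psi_i(b')/4$ for some $i'\ge i$. Hence
\[
0\le\psi_i\big(b'/\sigma(b')\big)\le4 .
\]
Since $\psi_i$ is linear, $b/\sigma(b)$ is not covered by the scaled probes
of the later overflows. Lemma~\ref{lem:cover}, applied in reverse time
order, shows that there are at most $J$ overflows.

At most $J$ discoveries occur before the first overflow, between two
overflows, or after the last one, because $|\Bc_{j+1}|\le J$. The first $D$
restarts thus number at most $J+J(J+1)<D$. So there are fewer than $D$
restarts in all, and at most $D$ epochs of level $j+1$.

Now apply \eqref{eq:mono} to the completed $(j+1)$-epochs, and
\eqref{eq:level} for $j+1$ to the current one. This gives
\[
\phi_j+\Gamma_{[\tau_j,t]}/g_j\ge(1-d_{j+1}/g_j)^D\phi_j
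\ge(1-d_j/g_j)\,\phi_j ,
\]
which is \eqref{eq:level}.

In the next slot, each $I_j$ with $j<S$ is either empty or an already
elapsed initial part of the current $j$-epoch. Since $d_j/g_j\le1/D$,
\eqref{eq:level} gives \eqref{eq:inv} in that slot. This completes the
induction on slots.

\emph{Step 4: the regret.} Given the past and $W(t)$, the mean cost
incurred in slot $t$ is
\[
X_t+\sum_{j=0}^S\sum_{b\in\Bc_j}\frac{\kappa_j}{\sigma(b)}\big(C_t(b)-X_t\big).
\]
Hence $\Rc(T)$ is the expectation of
\begin{equation}\label{eq:total}
-\min_{P\in\Pc}\Gamma_{[1,T]}(P)+\sum_{j=0}^S\ \sum_{j\text{-epochs }I}\
\sum_{b\in\Bc_j}\kappa_j\,\frac{\Gamma_I(b)}{\sigma(b)} .
\end{equation}
This quantity never exceeds $T$, so the event excluded in Step 1
contributes at most $1$.

Level $0$ has no overflows, so there are at most $J+1\le D$ epochs of level
$0$. Since $\phi_0=1$, \eqref{eq:level} bounds the first term of
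\eqref{eq:total} by $Dd_0=2D^{S+3}\sqrt T$.

By Step 3, there are at most $D^{j+1}$ epochs of level $j$. For $j\ge1$, no
probe of $\Bc_j$ overflows before the last slot of a $j$-epoch $I$. Thus
\[
\Gamma_I(b)/\sigma(b)\le10m\,g_{j-1}+\theta g_j+4\le15m\,g_{j-1}.
\]
The same final bound holds for $j=0$ with $g_{-1}=T$. The second term of
\eqref{eq:total} is therefore at most
$15mJ\sum_jD^{j+1}\kappa_jg_{j-1}$. By the choice of parameters,
\[
\kappa_jg_{j-1}\le\sqrt T\quad(0\le j<S),\qquad
\kappa_Sg_{S-1}=2D^{S+2}\,T^{1/2+2^{-S-1}} .
\]
We conclude that $\Rc(T)\le D^{O(S)}T^{1/2+2^{-S-1}}$.
\end{IEEEproof}

\section{Conclusion}

Loop-free routing with end-to-end feedback admits the optimal regret
exponent on every directed network in quasi-polynomial time, although a
basis of the path set is NP-hard to find. For i.i.d.\ link states, the
regret is polynomial in the network size and logarithmic in time, including
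under heavy tails. For adversarial link states, it is $T^{1/2+o(1)}$. We
have not shown that the factor $(n\log T)^{O(\log\log T)}$ in the
adversarial bound can be made polynomial in $n$ and $\log T$, nor that $T$
can be removed from the exponent of the running time.

\end{document}
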